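\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{defn*}{Definition}
\newtheorem*{hyp}{Hypothesis}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dom}{\mathcal{D}}
\newcommand{\BD}{\mathcal{BD}}
\newcommand{\DG}{\mathcal{D}_{G}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{On selfadjoint boundary relations in system theory:
an elementary proof of a theorem of Trostorff.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.} Trostorff showed that the block operator
matrices of Staffans and Weiss which are built from an abstract gradient
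and a trace operator correspond precisely to the selfadjoint maximal
monotone boundary relations. We give a short, self-contained proof of this
theorem. Both implications rest on one identity of domains. The trace
operator belonging to a given boundary relation is obtained from a
construction of Sebesty\'en and Stochel, so that neither an operator square
root nor a decomposition of the relation is needed.
\end{abstract}

{\footnotesize
\noindent\textbf{Keywords and phrases:} block operator matrices, boundary
relations, Green's formula, maximal monotonicity

\noindent\textbf{Mathematics subject classification 2020:} 47A06, 47B44,
47N70\par}

\tableofcontents

\section{Introduction}

Linear wave phenomena with boundary damping can be modeled in two ways. In
the approach of Staffans and Weiss \cite{SW}, one takes a differential
operator $L$ and a trace operator $K$ and studies the matrix
\[
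\begin{pmatrix}K^{\diamond}K&-L^{\diamond}\\ L&0\end{pmatrix},
\]
where $\diamond$ indicates the dual operator. The boundary condition is
implicit in the requirement that this matrix maps into the state space. In
the approach of Trostorff \cite{T14}, one restricts the matrix
$\left(\begin{smallmatrix}0&D\\ G&0\end{smallmatrix}\right)$, formed by an
abstract gradient $G$ and an abstract divergence $D$, by imposing a
relation $h$ on the boundary data. The maximal monotone restrictions are
those given by maximal monotone relations; see \cite[Theorem 3.1]{T14} and,
for a simpler proof of that fact, \cite[Theorem 4.9]{PT}.

The two approaches were compared in \cite[Theorem 3.2]{T15}. Let
$G_{0}\subseteq G$ be the gradient with zero boundary values. If one
requires that $G_{0}\subseteq L\subseteq G$, that $K$ vanishes on
$\dom(G_{0})$ and that
$\left(\begin{smallmatrix}L\\ K\end{smallmatrix}\right)$ is closed, then
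the first approach produces exactly those restrictions whose boundary
relation is maximal monotone and selfadjoint. The proof in \cite{T15} is
the only one we know of. For one implication it uses Minty's theorem
\cite{Minty} and the monotonicity of the adjoint of a linear maximal
monotone relation. For the other it splits off the operator part $S$ of $h$
by a theorem of Arens \cite{Arens} and builds $K$ from the possibly
unbounded square root $\sqrt{S}$. The domains of the two matrices are
compared separately for each implication.

The aim of this note is to prove the same theorem using only the projection
theorem, the Riesz representation theorem and the completion of an inner
product space. We regard $K$ as a closed operator in the graph space of
$G$ and attach to it a boundary relation $h_{K}$, defined by a variational
equation in which $L$, $D$ and the dual operators no longer occur. Green's
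formula then identifies the two domains for both implications at once. To
recover $K$ from a given $h$, we take the same variational equation as the
\emph{definition} of $K$. The closedness of $K$ and the inclusion
$h\subseteq h_{K}$ can be read off from this definition, and maximality
gives $h=h_{K}$.

The ingredients are known, and our contribution is to combine them into
this proof. The argument for Proposition \ref{prop:forward} is the usual
one for von Neumann's theorem on $T^{\ast}T$ (see \cite[Lemma 1.5.8]{BHS}
for the version for relations). The construction in Proposition
\ref{prop:converse} is adapted from the factorization of the Krein--von
Neumann extension due to Sebesty\'en and Stochel \cite{SS}, which was
carried over to relations by Hassi, Sandovici, de Snoo and Winkler
\cite{HSSW}; see \cite{HS,ST} for recent accounts. None of these results is
assumed below.

Section 2 fixes the notation and proves two standard lemmas. The theorem
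(Theorem \ref{thm:main}) is stated and proved in Section 3. As in
\cite{T15}, Hilbert spaces are complex, inner products $\ip{\cdot}{\cdot}$
are conjugate linear in the first variable, and norms are written
$|\cdot|$.

\section{Preliminaries}

\subsection{Monotone and selfadjoint relations}

\begin{defn*}
Let $Y$ be a Hilbert space. A relation $C\subseteq Y\oplus Y$ is
\emph{monotone} if $\Re\ip{x-a}{y-b}\geq0$ for all $(x,y),(a,b)\in C$, and
\emph{maximal monotone} if, in addition, it has no proper monotone
extension. Its \emph{adjoint} is the linear subspace
\[
C^{\ast}\coloneqq\{(x,y)\in Y\oplus Y\mid
\forall(a,b)\in C:\ip{b}{x}=\ip{a}{y}\},
\]
and $C$ is \emph{selfadjoint} if $C=C^{\ast}$.
\end{defn*}

The following lemma combines the easy half of Minty's theorem with the
usual range criterion for selfadjointness.

\begin{lem}\label{lem:range}
Let $C\subseteq Y\oplus Y$ be monotone with $C\subseteq C^{\ast}$ and
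$\{x+y\mid(x,y)\in C\}=Y$. Then $C$ is maximal monotone and selfadjoint.
\end{lem}

\begin{proof}
Given $p\in Y\oplus Y$, choose $(x,y)\in C$ whose components have the same
sum as those of $p$. Then $p=(x+d,y-d)$ for some $d\in Y$. If $p$ lies in a
monotone extension of $C$, then $-|d|^{2}\geq0$. If $p\in C^{\ast}$, then
$(d,-d)=p-(x,y)\in C^{\ast}$, that is, $\ip{a+b}{d}=0$ for all
$(a,b)\in C$. In either case $d=0$, and so $p\in C$.
\end{proof}

\subsection{Boundary data spaces and Green's formula}

For the rest of the note we fix Hilbert spaces $E,H$ and densely defined
closed linear operators $G_{0}:\dom(G_{0})\subseteq E\to H$ and
$D_{0}:\dom(D_{0})\subseteq H\to E$ such that
\[
G_{0}\subseteq G\coloneqq-D_{0}^{\ast},\qquad\text{or equivalently,}\qquad
D_{0}\subseteq D\coloneqq-G_{0}^{\ast}.
\]
In the model case, $G$ and $D$ are the gradient and the divergence on an
open subset of $\mathbb{R}^{n}$, and $G_{0}$ and $D_{0}$ are the closures
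of their restrictions to test functions. We write $\DG$ for the Hilbert
space $\dom(G)$ with the inner product
\[
\ip{u}{v}_{\DG}\coloneqq\ip{u}{v}_{E}+\ip{Gu}{Gv}_{H},
\]
and define $\dom_{D}$ likewise. Since $G_{0}$ and $D_{0}$ are closed, their
domains are closed subspaces of $\DG$ and $\dom_{D}$, respectively.

\begin{defn*}[{\cite[Section 5.2]{PTW}}]
The \emph{boundary data spaces} $\BD(G)$ and $\BD(D)$ are determined by the
orthogonal decompositions
\[
\DG=\dom(G_{0})\oplus\BD(G),\qquad\dom_{D}=\dom(D_{0})\oplus\BD(D).
\]
They carry the inner products of $\DG$ and $\dom_{D}$. With the orthogonal
projections $\pi_{\BD(G)}$ and $\pi_{\BD(D)}$ onto these spaces, we
abbreviate
\[
\pi u\coloneqq\pi_{\BD(G)}u\quad(u\in\dom(G)),\qquad
\gamma w\coloneqq D\pi_{\BD(D)}w\quad(w\in\dom(D)).
\]
\end{defn*}

In \cite{T15}, $\gamma w$ is written as
$\overset{\bullet}{D}\pi_{\BD(D)}w$. From the calculus of boundary data
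spaces in \cite{PTW,T14} we need only Green's formula.

\begin{lem}\label{lem:green}
For $w\in\dom(D)$ we have $\gamma w\in\BD(G)$ and
\begin{equation}\label{eq:green}
\ip{Dw}{v}_{E}+\ip{w}{Gv}_{H}=\ip{\gamma w}{v}_{\DG}\qquad(v\in\dom(G)).
\end{equation}
\end{lem}

\begin{proof}
If $w\in\dom(D_{0})$, then $\gamma w=0$, and the left-hand side vanishes
because $G=-D_{0}^{\ast}$. If $w\in\BD(D)$, then
$\ip{Dw}{D_{0}\phi}_{E}=-\ip{w}{\phi}_{H}$ for all $\phi\in\dom(D_{0})$.
Thus $\gamma w=Dw\in\dom(G)$ with $G\gamma w=w$, and \eqref{eq:green} is
the definition of the inner product of $\DG$. By additivity,
$\gamma w\in\dom(G)$ and \eqref{eq:green} hold for every $w\in\dom(D)$.
Since $D=-G_{0}^{\ast}$, the left-hand side of \eqref{eq:green} vanishes
for $v\in\dom(G_{0})$, whence $\gamma w\in\BD(G)$.
\end{proof}

\subsection{The block operator matrices of Staffans and Weiss}

Let $E_{0},U$ be Hilbert spaces, with $E_{0}$ densely and continuously
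embedded in $E$, and let $L\in L(E_{0},H)$ and $K\in L(E_{0},U)$ be bounded
linear operators. The dual operators $L^{\diamond}:H\to E_{0}'$ and
$K^{\diamond}:U\to E_{0}'$ are given by
$(L^{\diamond}w)(v)=\ip{w}{Lv}_{H}$ and
$(K^{\diamond}z)(v)=\ip{z}{Kv}_{U}$, and $f\in E$ is identified with the
functional $\ip{f}{\cdot}_{E}\in E_{0}'$. As an operator in $E\oplus H$,
the matrix
$\left(\begin{smallmatrix}K^{\diamond}K&-L^{\diamond}\\ L&0
\end{smallmatrix}\right)$
is defined on those $(u,w)\in E_{0}\times H$ for which
$K^{\diamond}Ku-L^{\diamond}w\in E$. Written out, this condition asks for
an $f\in E$ with
\begin{equation}\label{eq:weak}
\ip{Ku}{Kv}_{U}=\ip{f}{v}_{E}+\ip{w}{Lv}_{H}\qquad(v\in E_{0}).
\end{equation}

\section{Main result}

We work under the assumptions of \cite{T15}.

\begin{hyp}
The Hilbert spaces $E_{0},U$ and the operators $L\in L(E_{0},H)$,
$K\in L(E_{0},U)$ have the following properties:
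\begin{enumerate}[(a)]
\item $E_{0}$ is densely and continuously embedded in $E$;
\item $\left(\begin{smallmatrix}L\\ K\end{smallmatrix}\right):
E_{0}\subseteq E\to H\oplus U$ is a closed operator;
\item $G_{0}\subseteq L\subseteq G$, and $K$ vanishes on $\dom(G_{0})$.
\end{enumerate}
\end{hyp}

These are in effect conditions on $K$ alone. By a \emph{trace operator} we
mean a closed linear operator $K:E_{0}\subseteq\DG\to U$ into some Hilbert
space $U$ such that $\dom(G_{0})\subseteq\ker K$. Its domain $E_{0}$ need
not be dense in $\DG$.

\begin{lem}\label{lem:trace}
If $E_{0},U,L,K$ satisfy the hypothesis, then $K$ is a trace operator and
$L=G|_{E_{0}}$. Conversely, if $K:E_{0}\subseteq\DG\to U$ is a trace
operator, then the hypothesis holds with $L\coloneqq G|_{E_{0}}$ and with
the graph norm of $K$ on $E_{0}$.
\end{lem}

\begin{proof}
In both situations $L=G|_{E_{0}}$. Hence the operator in (b) and the
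operator $K:E_{0}\subseteq\DG\to U$ have the same graph norm
$(|v|_{E}^{2}+|Gv|_{H}^{2}+|Kv|_{U}^{2})^{1/2}$, so one is closed if and
only if the other is. For the converse it remains to note that $L$, $K$ and
the embedding into $E$ are contractions for this norm, and that
$E_{0}\supseteq\dom(G_{0})$ is dense in $E$.
\end{proof}

\begin{thm}[{\cite[Theorem 3.2]{T15}}]\label{thm:main}
For a restriction $A$ of
$\left(\begin{smallmatrix}0&D\\ G&0\end{smallmatrix}\right)$ the following
are equivalent.
\begin{enumerate}[(i)]
\item There are $E_{0},U,L,K$ satisfying the hypothesis with
\[
\dom(A)=\{(u,w)\in E_{0}\times H\mid K^{\diamond}Ku-L^{\diamond}w\in E\}.
\]
\item There is a maximal monotone and selfadjoint relation
$h\subseteq\BD(G)\oplus\BD(G)$ with
\[
\dom(A)=\{(u,w)\in\dom(G)\times\dom(D)\mid(\pi u,\gamma w)\in h\}.
\]
\end{enumerate}
\end{thm}

To a trace operator $K:E_{0}\subseteq\DG\to U$ we attach the linear
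relation
\begin{equation}\label{eq:hK}
h_{K}\coloneqq\{(x,y)\in\BD(G)\oplus\BD(G)\mid x\in E_{0},\
\forall v\in E_{0}:\ip{Kx}{Kv}_{U}=\ip{y}{v}_{\DG}\}.
\end{equation}
The next lemma serves for both implications.

\begin{lem}\label{lem:domain}
If $E_{0},U,L,K$ satisfy the hypothesis, then
\begin{multline*}
\{(u,w)\in E_{0}\times H\mid K^{\diamond}Ku-L^{\diamond}w\in E\}\\
=\{(u,w)\in\dom(G)\times\dom(D)\mid(\pi u,\gamma w)\in h_{K}\}.
\end{multline*}
\end{lem}

\begin{proof}
For $v\in\dom(G_{0})$, equation \eqref{eq:weak} reads
$\ip{w}{G_{0}v}_{H}=-\ip{f}{v}_{E}$, which forces $w\in\dom(D)$ and $f=Dw$.
By \eqref{eq:green}, the first set therefore consists exactly of the pairs
$(u,w)\in\dom(G)\times\dom(D)$ with
\[
u\in E_{0}\qquad\text{and}\qquad
\forall v\in E_{0}:\ip{Ku}{Kv}_{U}=\ip{\gamma w}{v}_{\DG}.
\]
As $u-\pi u\in\dom(G_{0})\subseteq\ker K$, this condition is unchanged when
$u$ is replaced by $\pi u$. It then says that
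$(\pi u,\gamma w)\in h_{K}$.
\end{proof}

\begin{prop}\label{prop:forward}
For every trace operator $K$, the relation $h_{K}$ is maximal monotone and
selfadjoint in $\BD(G)$.
\end{prop}

\begin{proof}
For $(x,y),(a,b)\in h_{K}$ we have
\[
\ip{b}{x}_{\DG}=\ip{Ka}{Kx}_{U}=\ip{a}{y}_{\DG}.
\]
Thus $h_{K}\subseteq h_{K}^{\ast}$, and the choice $(a,b)=(x,y)$ shows that
the linear relation $h_{K}$ is monotone. Let $g\in\BD(G)$. As $K$ is
closed, $E_{0}$ is a Hilbert space under the graph inner product of $K$,
and the Riesz representation theorem provides $x\in E_{0}$ with
\[
\ip{x}{v}_{\DG}+\ip{Kx}{Kv}_{U}=\ip{g}{v}_{\DG}\qquad(v\in E_{0}).
\]
For $v\in\dom(G_{0})$ this reduces to $\ip{x}{v}_{\DG}=0$. Hence
$x\in\BD(G)$ and $(x,g-x)\in h_{K}$, so Lemma \ref{lem:range} applies.
\end{proof}

Together with Lemmas \ref{lem:trace} and \ref{lem:domain}, this proves
(i)$\Rightarrow$(ii), with $h=h_{K}$. For the opposite implication we use
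the equation in \eqref{eq:hK} to define $Kv$.

\begin{prop}\label{prop:converse}
Let $h\subseteq\BD(G)\oplus\BD(G)$ be maximal monotone and selfadjoint.
Then $h=h_{K}$ for some trace operator $K$.
\end{prop}

\begin{proof}
Since $h=h^{\ast}$, the relation $h$ is a vector space, and
$((x,y),(a,b))\mapsto\ip{y}{a}_{\DG}$ is a Hermitian sesquilinear form on
it. This form is nonnegative, because $h$ is monotone and contains $(0,0)$.
Factoring out its null space and completing, we obtain a Hilbert space $U$
and a linear map $q:h\to U$ with dense range such that
\begin{equation}\label{eq:q}
\ip{q(x,y)}{q(a,b)}_{U}=\ip{y}{a}_{\DG}\qquad((x,y),(a,b)\in h).
\end{equation}
We set
\begin{equation}\label{eq:K}
K\coloneqq\{(v,z)\in\DG\oplus U\mid
\forall(x,y)\in h:\ip{q(x,y)}{z}_{U}=\ip{y}{v}_{\DG}\}.
\end{equation}
This is a closed subspace, being an intersection of kernels of continuous
linear functionals. Since $q$ has dense range, $z$ is determined by $v$. So
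$K$ is the graph of a closed linear operator, whose domain we call $E_{0}$.
Each $y$ in \eqref{eq:K} lies in $\BD(G)$, and hence $(v,0)\in K$ for
$v\in\dom(G_{0})$. Thus $K$ is a trace operator.

Comparing \eqref{eq:q} with \eqref{eq:K}, we see that $a\in E_{0}$ and
$Ka=q(a,b)$ whenever $(a,b)\in h$. Therefore \eqref{eq:K} gives
\[
\ip{Kx}{Kv}_{U}=\ip{q(x,y)}{Kv}_{U}=\ip{y}{v}_{\DG}
\qquad((x,y)\in h,\ v\in E_{0}),
\]
that is, $h\subseteq h_{K}$. As $h_{K}$ is monotone by Proposition
\ref{prop:forward} and $h$ is maximal monotone, we conclude that $h=h_{K}$.
\end{proof}

Now assume (ii) and choose a trace operator $K$ with $h=h_{K}$. By Lemma
\ref{lem:trace} it gives rise to $E_{0},U,L,K$ satisfying the hypothesis,
and Lemma \ref{lem:domain} yields (i). Theorem \ref{thm:main} is proved.

\begin{rem}
The multivalued part of $h$ needs no separate treatment. If $(0,y)\in h$,
then $q(0,y)=0$ by \eqref{eq:q}, and \eqref{eq:K} imposes the constraint
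$\ip{y}{v}_{\DG}=0$ on the elements of $E_{0}$. For instance, the Dirichlet
relation $h=\{0\}\times\BD(G)$ gives $L=G_{0}$, and the Neumann relation
$h=\BD(G)\times\{0\}$ gives $L=G$. In both cases $U=\{0\}$.
\end{rem}

\end{document}
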